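\documentclass[12pt]{article}
\usepackage[textwidth=6.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{titlesec}
\titleformat{\section}[hang]{\centering\bfseries\large}{\thesection.}{0.4em}{}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\probit}{p_{\rm probit}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\Large Explaining Probability Extremizing via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An average of probability forecasts is often improved by moving it away from one half. Satop\"a\"a, Pemantle, and Ungar explained this within a Gaussian model of overlapping information: the ideal factor by which to multiply the average probit score is Cauchy distributed, with location at least one. This paper gives a simpler proof of their result. The location is a regression slope, and it is at least one because the square of an average never exceeds the average of the squares. The argument uses neither the pairwise information overlaps nor a formula for the ratio of correlated Gaussian variables. It identifies the case of equality exactly, and it applies unchanged to the best aggregator that can be computed from the forecasts.
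\end{abstract}

\section{INTRODUCTION AND OVERVIEW}

\subsection{The Extremizing Problem}
Extremizing is the practice of pushing a combined probability forecast towards zero or one. It rests on the intuition that forecasters who draw on different evidence know more as a group than their average suggests.

\citet{SPU16}, henceforth SPU, turned this intuition into a theorem. In their model a white noise $X$ on $[0,1]$ decides an event, and Forecaster $i$ sees its total over a set $B_i$ of measure $\delta_i$. An oracle sees the total over $B'=\bigcup_{i=1}^N B_i$, which has measure $\delta'$. The probit scores of the forecasters, of the oracle, and of the probit pool $\probit=\Phi(\Pb)$ are
\begin{align}
P_i=\frac{X_{B_i}}{\sqrt{1-\delta_i}},\qquad
P'=\frac{X_{B'}}{\sqrt{1-\delta'}},\qquad
\Pb=\frac1N\sum_{i=1}^N P_i . \label{scores}
\end{align}
The main result of SPU, their Proposition 4.2, concerns the \emph{extremization ratio} $\alpha=P'/\Pb$. It states that $\alpha$ is Cauchy with location $x_0\ge1$, that $x_0=1$ only if all the $\delta_i$ agree, and that $\P(\alpha>1)>1/2$ whenever two of them differ.

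\subsection{Two Inequalities and a Regression}
The contribution of this paper is a proof whose only estimate is
\begin{align*}
\E(P'\Pb)\;\ge\;\frac1N\sum_{i=1}^N\E(P_i^2)\;\ge\;\E(\Pb^2).
\end{align*}
The first inequality holds one forecaster at a time, because the oracle knows more than each of them. The second is convexity of the square, and it is strict unless the forecasts coincide. Therefore the regression of $P'$ on $\Pb$ has slope at least one. Dividing the regression equation by $\Pb$ writes $\alpha$ as that slope plus a ratio of independent centered Gaussians, and the theorem follows.

\subsection{Organization of the Paper}
Section~\ref{prior} compares this argument with earlier work, and Section~\ref{model} sets out the model. Section~\ref{extremizing} states the result in full. Section~\ref{aggregation} carries it over to the revealed aggregator, and Section~\ref{discussion} concludes. The proofs are in Appendix A.

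\section{PRIOR WORK ON EXTREMIZING}
\label{prior}

\subsection{The Original Argument}
The only earlier proof known to me is that of SPU, which can be read in \citet{SPU15}. It computes the variances and the correlation of $P'$ and $\Pb$ and inserts them into the known law of a ratio of correlated Gaussians \citep{Cedilnik}. With $\rho_{ij}=|B_i\cap B_j|$, the location simplifies to
\begin{align*}
x_0=\frac{N\sum_{i}\delta_i\big/\sqrt{(1-\delta_i)(1-\delta')}}{\sum_{i,j}\rho_{ij}\big/\sqrt{(1-\delta_i)(1-\delta_j)}} .
\end{align*}
The $N^2$ terms of the denominator are then matched against those of the numerator, using $\rho_{ij}\le\delta_j\le\delta'$.

That proof is elementary, but most of its work goes into obtaining and dissecting this quotient. The present proof never expands the variance of $\Pb$. As a result the correlation coefficient, the double sum, and the matching of terms all drop out. The ratio formula is replaced by the classical step of regressing the numerator on the denominator (see, e.g., \citealt{Marsaglia}), which also covers perfect correlation.

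\subsection{Averages of Calibrated Forecasts}
\label{calibrated}
The closest relative of the present argument is the second-moment proof by \citet{Ranjan} that a linear pool of distinct calibrated probabilities is under-confident. \citet{SU15} extend that result to real-valued forecasts. The underlying identity, that a calibrated forecast has covariance with any better-informed one equal to its own variance, is recorded in \citet[Proposition 2.2]{SJPU}. The split of a mean square into a squared mean and a disagreement term is familiar from ensemble learning \citep{Krogh}, and the under-reaction of consensus forecasts is well known in economics \citep{CG}.

The results on linear pools do not apply directly here, because the scores in (\ref{scores}) carry different normalizations and are not in general calibrated for $P'$. The observation added in this paper is that the normalizations turn the covariance identity into an inequality, and that this inequality points in the useful direction.

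\section{THE GAUSSIAN PARTIAL INFORMATION MODEL}
\label{model}

\subsection{Motivating Examples}
Two small cases of (\ref{scores}) show what form the theorem must take.

\begin{example}
\label{constant}
Let $B_1=[0,1/4)$ and $B_2=[1/4,1/2)$. Then $P'=\sqrt2\,X_{B'}$ and $\Pb=X_{B'}/\sqrt3$, so $\alpha=\sqrt6$. If a third forecaster with $B_3=[0,1/2)$ joins, the $\delta_i$ are no longer equal, but $\Pb$ is still a multiple of $X_{B'}$ and $\alpha$ is still constant.
\end{example}

A point mass must therefore count as a Cauchy law of scale zero. The next example shows that $\alpha>1$ cannot be expected to hold almost surely.

\begin{example}
Let $B_1=[0,1/4)$ and $B_2=[0,1/2)$, so that $P'=P_2$. The pair $(P_1,P_2)$ has a positive density on the plane. Hence the event $0<P_2<P_1$ has positive probability, and on this event $\alpha<1$.
\end{example}

\subsection{The Model and Its Conventions}
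The following model is due to SPU.
\begin{quote}
{\bf The Gaussian Model.} Let $S=[0,1]$, and let $\{X_B\}$ be jointly Gaussian variables, one for each Borel set $B\subseteq S$, with mean zero and $\E(X_BX_C)=|B\cap C|$. The target event is $A=\{X_S>0\}$. Given Borel sets $B_1,\dots,B_N$, the forecasts are $p_i=\P(A\mid X_{B_i})$. The \emph{oracular aggregator} is $p'=\P(A\mid X_{B'})$, where $B'=\bigcup_iB_i$.
\end{quote}
Three conventions are used below.
\begin{enumerate}[(i)]
\item {\bf Fixed Sets.} The sets $B_i$ are arbitrary but not random. The conditioning on the information structure in the notation of SPU is therefore omitted.
\item {\bf Finite Scores.} The ratio $\alpha$ is a real random variable only if $0<\delta'<1$. At $\delta'=0$ it is $0/0$, and at $\delta'=1$ the oracle's score is infinite. Section~\ref{extremizing} assumes $0<\delta'<1$, and Appendix A.2 treats the infinite case.
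\item {\bf Cauchy Laws.} For $\gamma\ge0$, Cauchy$(x_0,\gamma)$ is the law of $x_0+\gamma T$, where $\P(T\le t)=1/2+\pi^{-1}\arctan t$.
\end{enumerate}

\subsection{Preliminary Observations}
\label{prelim}
Uncorrelated jointly Gaussian variables are independent. In particular $X_S-X_B$ is independent of $X_B$ and has variance $1-|B|$. For $|B|<1$ this gives
\begin{align*}
\P(A\mid X_B)=\Phi\left(\frac{X_B}{\sqrt{1-|B|}}\right),
\end{align*}
so $\Phi^{-1}(p_i)$ and $\Phi^{-1}(p')$ are indeed the scores in (\ref{scores}).

The only other fact needed is that a ratio of two independent standard Gaussians is Cauchy$(0,1)$. This holds because the pair is rotation invariant, which makes the ratio the tangent of a uniform angle.

\section{PROBABILITY EXTREMIZING}
\label{extremizing}

\subsection{General Information Structure}
The oracle extremizes $\probit$ when its score has the same sign as $\Pb$ and a larger magnitude, that is, when $\alpha>1$. The next proposition contains Proposition 4.2 of SPU.

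\begin{proposition}
\label{main}
Suppose $0<\delta'<1$. Then $\alpha$ is Cauchy$(x_0,\gamma)$, where
\begin{align*}
x_0=\frac{\E(P'\Pb)}{\E(\Pb^2)}\ge1
\qquad\text{and}\qquad
\gamma^2=\frac{\E\{(P'-x_0\Pb)^2\}}{\E(\Pb^2)} .
\end{align*}
Equality $x_0=1$ holds if and only if the sets $B_i$ coincide up to null sets, which requires $\delta_1=\dots=\delta_N$. In every other case, and in particular if $\delta_i\ne\delta_j$ for some $i$ and $j$, the probability $\P(\alpha>1)$ exceeds $1/2$.
\end{proposition}

The strict inequality thus extends to forecasters with equal amounts of different information. This sharper form goes beyond the statement in SPU, although the proof in \citet{SPU15} already remarks that $x_0=1$ requires everyone to know the same information.

\subsection{Two Sources of Extremizing}
Keeping the slack in the two inequalities of the proof gives the exact formula
\begin{align*}
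(x_0-1)\,\E(\Pb^2)
=\frac1N\sum_{i=1}^N\left(\sqrt{\frac{1-\delta_i}{1-\delta'}}-1\right)\E(P_i^2)
+\frac1N\sum_{i=1}^N\E\{(P_i-\Pb)^2\}.
\end{align*}
The first sum measures how much more the group knows than its members, and the second measures how much they disagree. These correspond to total information and information diversity, the two determinants of extremizing that SPU identify under symmetric information.

\section{PROBABILITY AGGREGATION}
\label{aggregation}

\subsection{The Revealed Aggregator}
A decision-maker sees the forecasts and not the total $X_{B'}$. The appropriate benchmark is then the \emph{revealed aggregator} $p''=\P(A\mid X_{B_1},\dots,X_{B_N})$. Let $Y$ be the orthogonal projection of $X_S$ onto the span of the $X_{B_i}$, and let $\delta''=\E(Y^2)$. The residual $X_S-Y$ is independent of the $X_{B_i}$ and has variance $1-\delta''$. Hence, for $\delta''<1$, the probit score of $p''$ is $P''=Y/\sqrt{1-\delta''}$.

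\begin{proposition}
\label{revealed}
Suppose $0<\delta''<1$, as is the case whenever $0<\delta'<1$. Then all conclusions of Proposition~\ref{main} hold with $P''$ in place of $P'$.
\end{proposition}

The theorem therefore does not depend on giving the oracle any information beyond the forecasts. The covariance matrix of the $X_{B_i}$ need not be invertible.

\subsection{Symmetric Information}
Suppose $N\ge2$, $\delta_i=\delta$, and $|B_i\cap B_j|=\lambda\delta$ for $i\ne j$. Put $g=N/\{1+(N-1)\lambda\}$. The variable $gN^{-1}\sum_iX_{B_i}$ has covariance $\delta$ with each $X_{B_j}$, just as $X_S$ does, so it equals $Y$. Consequently $\delta''=g\delta$, and for $0<g\delta<1$,
\begin{align*}
\frac{P''}{\Pb}=g\sqrt{\frac{1-\delta}{1-g\delta}} .
\end{align*}
This is the case of scale zero, and by Proposition~\ref{revealed} the constant exceeds one unless $\lambda=1$. Parts (i) and (ii) of Proposition 5.1 in SPU are thereby recovered.

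\section{SUMMARY AND DISCUSSION}
\label{discussion}
This paper proved the extremizing theorem of SPU from one second-moment inequality and one regression (Proposition~\ref{main}). The inequality uses only two properties of the oracle: its observation has covariance $\delta_i$ with that of Forecaster $i$, and its variance is at least $\delta_i$. The revealed aggregator has the same two properties and hence obeys the same theorem (Proposition~\ref{revealed}).

The argument does rely on the prior $\P(A)=1/2$, which makes all the scores centered. For other priors the direction of extremizing is more naturally measured from the prior. \citet{Lichtendahl} study that setting and give examples in which the Bayesian aggregate is less extreme than the average probability.

\section*{APPENDIX A: PROOFS}

\subsection*{A.1 Proof of Proposition~\ref{main}}
Since $B_i\subseteq B'$,
\begin{align}
\E(X_{B'}X_{B_i})=\delta_i\qquad\text{and}\qquad\delta_i\le\delta'. \label{facts}
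\end{align}
Therefore
\begin{align*}
\E(P'P_i)=\frac{\delta_i}{\sqrt{(1-\delta')(1-\delta_i)}}\ge\frac{\delta_i}{1-\delta_i}=\E(P_i^2),
\end{align*}
and averaging over $i$ gives
\begin{align}
\E(P'\Pb)\;\ge\;\frac1N\sum_{i=1}^N\E(P_i^2)\;=\;\E(\Pb^2)+\frac1N\sum_{i=1}^N\E\{(P_i-\Pb)^2\}. \label{key}
\end{align}
Some $\delta_i$ is positive, so $\E(P'\Pb)>0$ and $\Pb$ is a non-degenerate Gaussian. Dividing (\ref{key}) by $\E(\Pb^2)$ shows that $x_0\ge1$.

If $x_0=1$, then (\ref{key}) forces all the $P_i$ to agree almost surely. Their variances $\delta_i/(1-\delta_i)$ then agree, hence so do the $\delta_i$, and so $|B_i\triangle B_j|=\E\{(X_{B_i}-X_{B_j})^2\}=0$. Conversely, if the sets coincide up to null sets, then $P'=\Pb$ and $x_0=1$.

By the definition of $x_0$, the residual $R=P'-x_0\Pb$ is uncorrelated with $\Pb$. The two are jointly Gaussian and centered, so they are independent, and
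\begin{align*}
\alpha=x_0+R/\Pb
\end{align*}
is Cauchy$(x_0,\gamma)$ by Section~\ref{prelim}. Finally, let $x_0>1$. Then $\P(\alpha>1)$ equals one if $\gamma=0$, and equals $1/2+\pi^{-1}\arctan\{(x_0-1)/\gamma\}>1/2$ if $\gamma>0$. \qed

\subsection*{A.2 The Fully Informed Oracle}
Suppose $\delta'=1$ and every $\delta_i<1$, so that $\Pb$ is finite. The oracle knows the outcome, and $\alpha=\pm\infty$ with the sign of $X_S/\Pb$. There is no Cauchy law for $\alpha$, but the conclusion $\P(\alpha>1)>1/2$ remains true. Indeed, $\E(X_S\Pb)=N^{-1}\sum_i\delta_i/\sqrt{1-\delta_i}>0$. The regression step of A.1 then shows that $X_S/\Pb$ is Cauchy with positive location, so it is positive with probability greater than $1/2$. \qed

\subsection*{A.3 Proof of Proposition~\ref{revealed}}
Because $Y$ is a projection, $\E(YX_{B_i})=\E(X_SX_{B_i})=\delta_i$. It follows that
\begin{align*}
0\le\E\{(Y-X_{B_i})^2\}=\delta''-\delta_i .
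\end{align*}
Thus (\ref{facts}) holds with $(Y,\delta'')$ in place of $(X_{B'},\delta')$. Moreover, $\delta''>0$ implies that some $\delta_i$ is positive, and $Y=X_{B_1}$ if the sets coincide. These are all the properties of the oracle used in A.1, so that proof applies word for word.

It remains to check that $0<\delta'<1$ implies $0<\delta''<1$. The difference $X_S-X_{B'}$ is orthogonal to every $X_{B_i}$, so $Y$ is also the projection of $X_{B'}$. Hence $0<\max_i\delta_i\le\delta''\le\delta'<1$. \qed

\end{document}
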